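# On the $\kappa^{2/3}$ Stability Barrier for Linear Momentum Methods of Bounded Period under Non-Conservative Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small non-conservative terms can destabilize Nesterov's dynamics, and restarting is a known remedy. We ask whether a better momentum law could do without the restart timer. We consider linear first-order methods of any finite order, with $P$-periodic coefficients, in which each query uses the latest evaluation. The driving field is within relative distance $\varepsilon\in(0,1)$ of the gradient of a strongly convex function with condition number $\kappa$. We prove that every such method that halves the error on the flattest quadratic within $c(\varepsilon,P)\kappa^{2/3}$ steps diverges exponentially under some static Lipschitz field of this kind, in sufficiently high dimension. For time-invariant methods we find the exact threshold: the best stable rate is $1-\Theta_\varepsilon(\kappa^{-\pi/(\pi+\arccos\varepsilon)})$. As $\varepsilon\to0$, the exponent tends to $2/3$, not to Nesterov's $1/2$. Nested restarts cross this barrier. For $\varepsilon=e^{-4\sqrt{\log\kappa}}$ they are stable and need $\kappa^{1/2+o(1)}$ steps, whereas every stable method of bounded period in our class needs $\kappa^{2/3-o(1)}$.

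## I. Introduction

Nesterov's accelerated gradient method [1] minimizes a smooth, strongly convex function $J$ with condition number $\kappa$ at the rate $1-\Theta(\kappa^{-1/2})$. The continuous-time model of acceleration introduced in [2],

$$\ddot x+\tfrac3t\,\dot x+\mathcal G(x)=0,\tag{1}$$

makes sense for any vector field $\mathcal G$, and in games and directed networks $\mathcal G$ is rarely an exact gradient. Ochoa, Abdelgalil, and Poveda [3] showed that an arbitrarily small skew-symmetric term can make (1) unstable; see also [4]. They recovered stability with a hybrid system whose timer periodically resets the momentum.

That instability concerns one equation, so a basic question remains. Is the timer needed, or can some time-invariant momentum law, perhaps of very high order, be as fast and as robust as a restarted one? For exact gradients and known $\kappa$, constant momentum already has the optimal order. On the other hand, resets can meet overshoot specifications that no linear time-invariant controller meets [5].

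We study this question for fields whose non-conservative part is small compared with the conservative part:

$$\mathcal G=\nabla J+R,\qquad |R(x)|\le\varepsilon|\nabla J(x)|\quad\text{for all }x.\tag{2}$$

Since an ODE can be sped up by rescaling time, we work in discrete time and count evaluations of $\mathcal G$.

Existing results do not answer the question. Under (2), rates of particular low-order methods were certified numerically in [6], [7]. The recent upper bounds in [8], [9] lose acceleration as $\varepsilon$ grows. Using quadratic potentials, Vasin and Gasnikov [10] showed that the order $\sqrt\kappa$ is lost when $\varepsilon\log\kappa\to\infty$. Other work on non-conservative fields uses local spectral arguments [11] or separate access to the two components [12]. Known obstructions to time-invariant acceleration concern the heavy-ball family [13], or methods that do not know the strong convexity constant [14]. Here the method knows all parameters and may have arbitrarily large finite memory.

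Our first and main contribution is an instability theorem for linear methods of any fixed period in which each query uses the latest evaluation (Theorem 4.1). However small $\varepsilon$ is, such a method cannot be both stable and faster than a constant multiple of $\kappa^{2/3}$, where the constant depends on $\varepsilon$ and the period. The destabilizing field is static and Lipschitz. It need not be monotone, and its dimension depends on the method.

Our second contribution is the exact threshold for time-invariant methods, for each $\varepsilon\in(0,1)$ and up to constant factors (Theorem 4.2). In this case the destabilizing perturbation is also small incrementally. Finally, we show that nested restarts beat all bounded-period methods in our class by a power of $\kappa$ when $\varepsilon$ tends to zero slowly with $\kappa$ (Corollary 5.2).

Section II collects preliminaries, and Section III turns the absence of instability into a matrix inequality. Section IV proves the instability results. Section V treats restarting, and Section VI concludes.

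## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1_S$ for the indicator of a set of times $S$. For $r>0$, $\ell^2_r$ is the space of sequences on $\mathbb Z$ with $\sum_t r^{-2t}|\varphi_t|^2<\infty$.

Fix $0<\mu<L$ and let $\kappa=L/\mu$. The class $\mathscr F_\varepsilon$ consists of all fields (2), on any $\mathbb R^n$, with $J$ $\mu$-strongly convex and $\nabla J$ $L$-Lipschitz. Each has a unique zero $x^\star$. The subclass $\mathscr F^{\rm inc}_\varepsilon$ requires in addition that

$$|R(x)-R(x')|\le\varepsilon|\nabla J(x)-\nabla J(x')|\quad\text{for all }x,x'.$$

For a function $\phi=\sum_k\phi_k\zeta^k$ on the unit circle, let $\phi^+(\theta)=\sum_{k\ge1}\phi_k\theta^k$. We use the following identity from the theory of random walks.

**Theorem 2.1** (Spitzer–Baxter identity [15, Sec. XVIII.3]). Let $\nu=\sum_{k\in\mathbb Z}\nu_k\zeta^k$ with $\nu_k\ge0$ and $\sum\nu_k<1$, and let $\phi=\log(1-\nu)$. Then $e^{\phi^+(\theta)}=1-\sum_{k\ge1}\chi_k\theta^k$, where $\chi_k\ge0$ and $\sum\chi_k\le1$. $\square$

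Thus $e^{\phi^+}$ is nonincreasing on $[0,1)$, and $e^{\phi^+}/(1-\theta)$ has nonnegative Taylor coefficients. Hence

$$0\le\phi^+(\theta_1)-\phi^+(\theta_2)\le\log\frac{1-\theta_1}{1-\theta_2},\qquad 0\le\theta_1\le\theta_2<1.\tag{3}$$

*Linear methods:* A linear method of order $d$ and period $P$ is a system

$$\xi_{k+1}=A_k\xi_k+B_k\,\mathcal G(x_k),\qquad x_k=C_k\xi_k,\tag{4}$$

with $\xi_k\in(\mathbb R^n)^d$. The real matrices $A_k,B_k,C_k$ have sizes $d\times d$, $d\times1$, and $1\times d$, and they are $P$-periodic. They may depend on $\mu,L,\varepsilon$, but not on $n$ or $\mathcal G$. The method is *time-invariant* if $P=1$.

We always require a periodic sequence $\bar\xi_k\in\mathbb R^d$ with $\bar\xi_{k+1}=A_k\bar\xi_k$ and $C_k\bar\xi_k=1$. Then $\xi_k^\star=\bar\xi_k\otimes x^\star$ is the *equilibrium*. A solution *starts at rest* if $\xi_0=\bar\xi_0\otimes x_0$.

**Definition 2.2** (Stability and instability). The equilibrium is uniformly globally exponentially stable (UGES) with rate $\rho<1$ if $|\xi_k-\xi_k^\star|\le C\rho^{k-j}|\xi_j-\xi_j^\star|$ for all solutions and all $k\ge j$. A field *destabilizes* the method at rate $r>1$ if, for some $c,C>0$:

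1. some solution defined on all of $\mathbb Z$ satisfies $|\xi_k-\xi_k^\star|\le Cr^k$ and $|x_k-x^\star|\ge cr^k$;
2. some solution that starts at rest satisfies $|x_k-x^\star|\ge cr^k$ for all large $k$. $\square$

The first property implies Lyapunov instability.

## III. Linear Methods: Analysis via Duality

By rescaling $\mathcal G$ and $B_k$, we assume in Sections III and IV that $L-\mu=1$, so that $\mu=1/(\kappa-1)$.

**Assumption 3.1.**

- (i) *Nominal stability:* the equilibrium is UGES when $\mathcal G(x)=\mu x$.
- (ii) *Each query uses the latest evaluation:* $C_{k+1}B_k\ne0$ for all $k$. $\square$

**Example 3.2.** Gradient descent, the heavy-ball method, Nesterov's method with constant momentum, and the optimistic gradient method have $P=1$. The extragradient method has $P=2$. Cyclic step sizes and periodic restarts give larger periods. With their usual tunings, all of these satisfy Assumption 3.1. $\square$

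Let $\Phi$ be the transition matrix of $A_k+\mu B_kC_k$. Define $T_{ts}=-C_t\Phi(t,s+1)B_s$ for $t>s$, and $T_{ts}=0$ otherwise. If the method receives $\mu x_k+v_k$ at step $k$, its response to $v$ is $x=-Tv$. The kernel $T$ decays exponentially, commutes with the shift by $P$, and satisfies $T_{s+1,s}\ne0$.

Fix $r>1$. A *test* is a pair of real sequences $p,v\in\ell^2_r$. It defines the signals

$$x=-Tv,\qquad y=x-p,\qquad u=p+\mu x,\qquad e=v-p.\tag{5}$$

Here $u$ plays the role of $\nabla J(x)$ and $e$ that of $R(x)$.

Call a matrix $M$ indexed by $\mathbb Z$ *dominant* if:

- $m_{ts}:=-M_{ts}\ge0$ for $t\ne s$;
- its row sums $\alpha_t$ and column sums $\beta_t$ are nonnegative;
- $M_{t+P,s+P}=r^{-2P}M_{ts}$.

By the Cauchy–Schwarz inequality, $\langle p,My\rangle=\sum M_{ts}p_ty_s$ is an absolutely convergent bounded form on $\ell^2_r$. Moreover,

$$\langle x,Mx\rangle=\tfrac12\sum_{t\ne s}m_{ts}(x_t-x_s)^2+\tfrac12\sum_t(\alpha_t+\beta_t)x_t^2.\tag{6}$$

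Dominant matrices are weighted Zames–Falb multipliers [16]. The next lemma combines convex interpolation [17], self-similar trajectories (compare [13], [18]), and a separation argument (compare [19]).

**Lemma 3.3.** Under Assumption 3.1, for each $r>1$ at least one of the following holds.

- (a) Some Lipschitz $\mathcal G\in\mathscr F_\varepsilon$ destabilizes the method at rate $r$.
- (b) There are dominant matrices $M$ and $W$, with $W\ne0$ diagonal, such that every test satisfies

$$\langle p,My\rangle+\varepsilon^2\langle u,Wu\rangle\le\langle e,We\rangle.\tag{7}$$

The same is true with $\mathscr F^{\rm inc}_\varepsilon$ in (a) and "symmetric" in place of "diagonal" in (b). $\square$

*Proof. Step 1 (A Cone of Constraints):* Take finitely many finitely supported tests, and real numbers $f_t$ with $f_{t+P}=r^{2P}f_t$. For two signals $\varphi,\psi$, put

$$[\varphi,\psi]_{ts}=\sum_{\rm tests}\sum_{j\in\mathbb Z}r^{-2jP}\varphi_{t+jP}\psi_{s+jP}=O(r^{t+s}).$$

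Let $\Gamma=\varepsilon^2[u,u]-[e,e]$. For $0\le t<P$ and $s\ne t$, define

$$\Psi_1(t,s)=r^{-2\max(t,s)}\big(f_s-f_t+[p,y]_{tt}-[p,y]_{ts}\big).$$

For $\mathscr F_\varepsilon$, let $\Psi_2(t)=r^{-2t}\Gamma_{tt}$. For $\mathscr F^{\rm inc}_\varepsilon$, let $\Psi_2(t,s)=r^{-2\max(t,s)}(\Gamma_{tt}+\Gamma_{ss}-2\Gamma_{ts})$.

Compactify the index set by adding, for each $t$, one point at $s=-\infty$ and one point at $s=+\infty$ for each residue of $s$ modulo $P$. The functions extend continuously. At these two kinds of points, $\Psi_1$ equals $r^{-2t}([p,y]_{tt}-f_t)$ and $r^{-2s}f_s$, respectively. The incremental $\Psi_2$ equals $r^{-2t}\Gamma_{tt}$ and $r^{-2s}\Gamma_{ss}$. The attainable pairs $(\Psi_1,\Psi_2)$ form a convex cone.

*Step 2 (A Diverging Solution):* Suppose that some attainable pair is strictly positive on the compactified index set. For an integer $q$, form vector-valued signals with one coordinate for each test and each residue $i$ modulo $q$:

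$$\boldsymbol\varphi_t[i]=\sum_{j\equiv i}r^{-jP}\varphi_{t+jP}.$$

They satisfy (5), and $|\boldsymbol\varphi_t|\le Cr^t$ uniformly in $q$. Their inner products scale by $r^{2P}$ under the shift by $P$, and $\langle\boldsymbol\varphi_t,\boldsymbol\psi_s\rangle\to[\varphi,\psi]_{ts}$ as $q\to\infty$. The cross terms in $\Psi_1,\Psi_2$ are $O(r^{-|t-s|})$ uniformly in $q$, so the corresponding functions converge uniformly.

Fix a large $q$ and drop the boldface. For some $\delta>0$ and all $s\ne t$,

$$f_s\ge f_t+\langle p_t,y_s-y_t\rangle+\delta r^{2\max(t,s)}.\tag{8}$$

Also, for some $\varepsilon_0<\varepsilon$, we have $|e_t|\le\varepsilon_0|u_t|$. In the incremental case we have $|e_t-e_s|\le\varepsilon_0|u_t-u_s|$ as well. Define

$$\phi(y)=\sup_t\{f_t+\langle p_t,y-y_t\rangle\},\qquad J(x)=\tfrac\mu2|x|^2+\min_y\{\phi(y)+\tfrac12|x-y|^2\}.$$

By (8), $p_t\in\partial\phi(y_t)$. The function $J$ is $\mu$-strongly convex, its gradient is $(\mu+1)$-Lipschitz, and $\nabla J(x_t)=u_t$. Letting $t\to-\infty$ gives $\nabla J(0)=0$. Adding (8) for $(t,s)$ and $(s,t)$ gives

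$$|x_t-x_s|^2\ge4\langle p_t-p_s,y_t-y_s\rangle\ge8\delta r^{2\max(t,s)}.$$

Hence $|x_t|\ge cr^t$, and the map $x_t\mapsto e_t$ is Lipschitz. Extend this map by Kirszbraun's theorem, and let $R(x)$ be the projection of its value onto the ball of radius $\varepsilon_0|\nabla J(x)|$. In the incremental case, instead extend $u_t\mapsto e_t$ with Lipschitz constant $\varepsilon_0$ and compose it with $\nabla J$.

In both cases $\mathcal G=\nabla J+R$ is Lipschitz and $\mathcal G(x_t)=\mu x_t+v_t$. Thus $\xi_t=\sum_{s<t}\Phi(t,s+1)B_sv_s$ has the first property in Definition 2.2.

*Step 3 (Starting at Rest):* Add a scalar coordinate $x'$ with field $\lambda x'$, and start it at rest at $1$. By Assumption 3.1(ii), $x'_k$ is a polynomial in $\lambda$ of degree exactly $k$. We can therefore choose $\lambda\in(\mu,L)$ near $\mu$ so that the $x'_k$ are distinct, nonzero, and tend to zero.

By the Cayley–Hamilton theorem, the state $\xi_{-jP}$ of Step 2 can be reached from zero in $dP$ steps, with inputs $\tilde v_k$ and outputs $\tilde x_k$ of size $O(r^{-jP})$. Choose $R':\mathbb R\to\mathbb R^n$ with

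$$R'(\lambda x_k')=\mu\tilde x_k+\tilde v_k-\mathcal G(\tilde x_k),\qquad 0\le k<dP,$$

which vanishes at $0$ and at all later $\lambda x'_k$. Its Lipschitz constant can be taken to be $O(r^{-jP})$, hence at most $(\varepsilon^2-\varepsilon_0^2)^{1/2}$ for large $j$.

The field $(\mathcal G(x)+R'(\lambda x'),\lambda x')$ then lies in the required class. It retains the solution of Step 2 on $\{x'=0\}$. Started at rest at $(0,1)$, its first component follows a time shift of that solution from step $dP$ on. This proves (a).

*Step 4 (Separation):* Suppose that no attainable pair is strictly positive. By the Hahn–Banach and Riesz theorems, some nonzero nonnegative measure has nonpositive integral against every attainable pair. The index set is countable, so the part involving $\Psi_1$ has the form

$$\sum_{0\le t<P}\Big[\sum_{s\ne t}m_{ts}\big(f_s-f_t+[p,y]_{tt}-[p,y]_{ts}\big)+\alpha_t\big([p,y]_{tt}-f_t\big)+\beta_tf_t\Big]$$

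with nonnegative coefficients. Extend them to all $t$ by the scaling $r^{-2P}$. Since $f$ is arbitrary,

$$\textstyle\sum_sm_{ts}+\alpha_t=\sum_sm_{st}+\beta_t=:M_{tt}.$$

With $M_{ts}=-m_{ts}$, the matrix $M$ is dominant, and for a single test the sum above equals $\langle p,My\rangle$. Likewise, the part involving $\Psi_2$ equals $\varepsilon^2\langle u,Wu\rangle-\langle e,We\rangle$, with $W$ dominant and diagonal (respectively, symmetric). This gives (7) for finitely supported tests, and by density for all tests.

If $W=0$, then scaling $v$ in (7) shows that $\langle p,MTv\rangle=0$ for all $p,v$. Hence (6) vanishes at $x=T\mathbf 1_{\{k-1\}}$. This sequence is zero before $k$ and nonzero at $k$. So $\alpha_k=\beta_k=0$ and $m_{kj}=m_{jk}=0$ for all $j<k$. As $k$ is arbitrary, the measure is zero, a contradiction. $\blacksquare$

## IV. Instability beyond the $\kappa^{2/3}$ Barrier

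We measure speed on a single scalar problem. Start the method at rest at $x_0=1$ with $\mathcal G(x)=\mu x$, so that

$$x_k=1-\mu(T\mathbf 1_{\ge0})_k.\tag{9}$$

The *halving time* is the least $N\ge P$ such that $x_k\le1/2$ for all $N-P<k\le N$.

**Theorem 4.1.** Let $\varepsilon\in(0,1)$. Consider a linear method of any order and of period $P$ that satisfies Assumption 3.1. If its halving time satisfies

$$N^{3/2}\le\tfrac1{10}\,(\varepsilon/6)^P(\kappa-1),\tag{10}$$

then some Lipschitz field in $\mathscr F_\varepsilon$ destabilizes it at rate $2^{1/(8N)}$. $\square$

The idea is to choose $p$ so that $M^\top p$ vanishes in the future. The left side of (7) then does not register the method's later corrections through $M$. What remains bounds the velocity of the method by the $\ell^2$ norm of its input. A unit input can therefore move it only $O(N^{3/2})$ in $N$ steps, whereas (9) requires a displacement of order $\kappa$.

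*Proof.* Let $r=2^{1/(8N)}$. We show that alternative (b) of Lemma 3.3 is impossible.

*Step 1 (Heavy and Light Phases):* Let $w_t$ be the $P$-periodic sequence that equals $W_{tt}$ on $[0,P)$, and put $\|v\|^2=\sum w_tv_t^2$. By the choice of $r$,

$$w_t/2\le W_{tt}\le2w_t\qquad\text{for }|t|\le3N.$$

Let $\delta=\varepsilon^2/32$. Order the $P$ weights as $w_{(1)}\ge\dots\ge w_{(P)}$, and let $\Sigma_j=\sum_{i\ge j}w_{(i)}$. Let $k$ be the first index with $\Sigma_{k+1}\le\delta w_{(k)}$. For $j<k$ we have $\Sigma_j\le(1+1/\delta)\Sigma_{j+1}$. Hence

$$0<\Sigma_1\le\Lambda w_{(k)},\qquad\Lambda:=(1+\delta)(6/\varepsilon)^{2(P-1)}.$$

Scale $(M,W)$ so that $w_{(k)}=1$. Call the first $k$ residues modulo $P$, and the times in them, *heavy*. Call the others *light*. Heavy weights are at least $1$. Over one period, the light weights sum to at most $\delta$, and all weights sum to at most $\Lambda$. With $\gamma=28/\varepsilon$, hypothesis (10) gives

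$$\mu\gamma N^{3/2}\sqrt\Lambda<1/2.\tag{11}$$

We prove the following claim by induction on $m=0,\dots,N$. If $v\in\ell^2_r$ vanishes before $t_0$, and $s\in[t_0,t_0+m]$ is heavy, then

$$|(Tv)_s|\le\gamma\,(s-t_0)\,\|v\mathbf 1_{<s}\|.\tag{12}$$

The case $m=0$ is strict causality. Assume the claim for $m-1$. By periodicity take $t_0\in[0,P)$, and suppose that $s=t_0+m$ is heavy.

*Step 2 (A Harmonic Test):* Consider the Markov chain on $\mathbb Z$ that moves from $t$ to $t'\ne t$ with probability $m_{t't}/M_{tt}$ and is otherwise killed. If $M_{tt}=0$, it is killed at once. Its law is invariant under the shift by $P$. Let

$$\Omega=\{t\le s:\ t\text{ heavy}\}\cup\{t\le s-m\}.$$

Let $h_t$ be the probability, starting from $t$, that the first visit to $\Omega$ occurs at $s$. The starting point counts as a visit. Since $0\le h\le1$, $h$ vanishes for $t\le s-m$, and $r>1$, we have $h\in\ell^2_r$.

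By construction, $M^\top h$ vanishes outside $\Omega$ and is nonpositive on $\Omega\setminus\{s\}$. Its total sum is $\sum_t\alpha_th_t\ge0$. Therefore

$$M^\top h=D\,(\mathbf 1_{\{s\}}-\varpi),\qquad\langle h,Mh\rangle=D,\tag{13}$$

where $D\ge0$ and $\varpi$ is a subprobability on $\Omega\setminus\{s\}$.

Put $q=\lceil m/P\rceil$ and $U^2=\sum_{0\le j<q}h_{s+jP}^2\ge1$. We claim that

$$\sum_{0\le j<q}h_{t+jP}^2\le U^2\qquad\text{for every }t\in\mathbb Z.\tag{14}$$

Start the chain at $t$, and let $E_j$ be the event that its first visit to $\Omega-jP$ occurs at $s-jP$. Then $\Pr(E_j)=h_{t+jP}$. Let $I$ be the least $i\ge0$ for which $E_i$ occurs. The sets $\Omega-iP$ decrease with $i$, so the event $\{I=i\}$ is determined at the first visit to $\Omega-iP$. The strong Markov property gives

$$h_{t+jP}=\sum_{i=0}^j\Pr(I=i)\,h_{s+(j-i)P}.$$

Minkowski's inequality now yields (14).

Before time $s$, the sequence $h$ is supported on light times in $(s-m,s)$. Hence (14) gives

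$$H:=\sum_{t<s}W_{tt}h_t^2\le2\delta U^2=\frac{\varepsilon^2U^2}{16},\qquad\|h\mathbf 1_{[s,s+m)}\|\le\sqrt\Lambda\,U.\tag{15}$$

*Step 3 (A Lower Bound on $D$):* Apply (7) to the test $(h,\,h\mathbf 1_{\ge s})$. Here $x$ vanishes up to time $s$. So $\langle p,My\rangle=-D$ by (13), and $\langle e,We\rangle=H$.

For $0\le j<q$, the induction hypothesis and (15) give $|x_{s+jP}|\le\gamma N\sqrt\Lambda\,U$. By (11), the $\ell^2$ norm of $\mu x$ over these $q\le N$ heavy times is at most $U/2$. That of $u=h+\mu x$ is therefore at least $U/2$, and $\langle u,Wu\rangle\ge U^2/8$. Thus

$$D\ge\frac{\varepsilon^2U^2}8-H\ge\max\Big\{H,\frac{\varepsilon^2}{16}\Big\}.\tag{16}$$

*Step 4 (The Velocity Bound):* Let $v$ be as in the claim. Put $z=-Tv$ and $\Delta=z_s-\sum_t\varpi_tz_t$. For real $b$, apply (7) to the test $(bh,\ v\mathbf 1_{<s}+bh\mathbf 1_{\ge s})$. Its response agrees with $z$ up to time $s$. Dropping the nonnegative term in $u$, we obtain

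$$bD\Delta-b^2D\le4\|v\mathbf 1_{<s}\|^2+2b^2H.$$

Take $b=\Delta/6$ and use (16). This gives $D\Delta^2\le48\|v\mathbf 1_{<s}\|^2$, so $|\Delta|\le\gamma\|v\mathbf 1_{<s}\|$.

The measure $\varpi$ is supported on heavy times before $s$ and on times $t\le t_0$, where $z_t=0$. The induction hypothesis therefore gives (12) at $s$. This completes the induction.

Finally, take $v=\mathbf 1_{\ge0}$ and a heavy time $s\in(N-P,N]$. By (11) and (12), $\mu|(Tv)_s|<1/2$. By (9), this contradicts the definition of $N$. $\blacksquare$

For time-invariant methods the threshold can be located exactly. Define

$$a=a(\varepsilon):=1+\frac{\arccos\varepsilon}{\pi}\in\big(1,\tfrac32\big).$$

**Theorem 4.2.** For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following hold for all $\kappa>1$.

- (i) Let a time-invariant linear method of any order satisfy Assumption 3.1. Suppose that $A+\lambda BC$ has spectral radius at most $\rho\in(0,1)$ for all $\lambda\in[\mu,L]$, and that $1-\rho\ge C_\varepsilon\kappa^{-1/a}$. Then some field in $\mathscr F^{\rm inc}_\varepsilon$ destabilizes it at rate $1/\rho$.
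- (ii) Some time-invariant linear method satisfying Assumption 3.1 is UGES with rate $1-c_\varepsilon\kappa^{-1/a}$ for every field in $\mathscr F_\varepsilon$. $\square$

*Proof.* Part (ii) is Lemma A.1. For (i), take $r=1/\rho$ and assume alternative (b) of Lemma 3.3 with $W$ symmetric. We show that $\kappa\le C\big(\frac{1+\rho}{1-\rho}\big)^a$, which contradicts the hypothesis when $C_\varepsilon$ is large. Constants $C$ depend only on $\varepsilon$, and we may assume $\kappa>18$.

*Step 1 (The Transfer Function):* Let $T(\zeta)=\sum_{k\ge1}T_{k0}\zeta^k$ and $K(\zeta)=1+T(\rho\zeta)$. For $\lambda\in[0,1]$,

$$\det\big(I-\zeta(A+(\mu+\lambda)BC)\big)=\det\big(I-\zeta(A+\mu BC)\big)\,\big(1+\lambda T(\zeta)\big).$$

Hence $K$ is analytic and omits $(-\infty,0]$ on $|\zeta|<\rho^{-2}$, as in the gain-margin argument of [20]. In particular, $K$ is positive on the real axis.

We have $K(0)=1$. Letting $k\to\infty$ in (9) gives $T(1)=1/\mu$, so $K(1/\rho)=\kappa$. Harnack's inequality for $\operatorname{Re}\sqrt K$ yields

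$$\sqrt{\kappa/K(\rho)}\le\frac{(1+\rho)(1-\rho^3)}{(1-\rho)(1+\rho^3)}\le3.\tag{17}$$

*Step 2 (Modulus and Phase):* Write $M_{ts}=r^{-t-s}\hat m_{t-s}$ and $M(\zeta)=\sum\hat m_k\zeta^k$, and do the same for $W$. Averaging the row and column conditions gives $\hat m_0\ge\sum_{k\ne0}|\hat m_k|\cosh(k\log r)$. So the symbol of a nonzero dominant matrix is a positive multiple of some $1-\nu$ as in Theorem 2.1. In particular, $W(\zeta)>0$ on the unit circle.

Put $Z=MK/W$. By Parseval's identity and continuity, (7) holds at each frequency. Taking $p=1$, we obtain, for $|\zeta|=1$ and all $e\in\mathbb C$,

$$\operatorname{Re}Z+\operatorname{Re}\big(Z(1-K^{-1})e\big)+|e|^2\ge\varepsilon^2\,|1-\mu(K-1)(1+e)|^2.\tag{18}$$

Setting $e=0$, and separately minimizing the left side over $e$, gives

$$\varepsilon^2|1-\mu(K-1)|^2\le\operatorname{Re}Z\le|Z|\le4\,|1-K^{-1}|^{-2}.\tag{19}$$

Thus $M\ne0$. Since $|\arg M|<\pi/2$, $|\arg K|<\pi$, and $\operatorname{Re}Z\ge0$, the principal branches satisfy

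$$\log K=\log Z-\log M+\log W.\tag{20}$$

Let $\eta=|K|^{-1}+\mu|K-1|$, and note that $\eta\le2(|K|^{-1}+\mu|K|)$. Where $\eta\le1/2$, (19) gives $|Z|\ge\varepsilon^2/4$. Choosing $e=-\varepsilon\bar Z/|Z|$ in (18) then gives $\cos\arg Z\ge\varepsilon-17\eta$. Hence, on the whole circle,

$$|\arg Z|\le\arccos\varepsilon+C\big(|K|^{-1/3}+|\mu K|^{1/3}\big).\tag{21}$$

*Step 3 (A Gain–Phase Inequality):* For $\theta\in[0,1)$, put $\tau=\log\frac{1+\theta}{1-\theta}$ and $f(\tau)=\log K(\theta)$. With $\zeta=e^{i\omega}$, let

$$\mathsf P_\theta=\frac{1-\theta^2}{|1-\theta\zeta|^2},\qquad\mathsf Q_\theta=\frac{2\theta\sin\omega}{|1-\theta\zeta|^2},$$

and write $\mathbb E$ for the mean over the circle. Then

$$(\log Z)^+(\theta)=\tfrac12\mathbb E\big[(\mathsf P_\theta-1)\log|Z|\big]+\tfrac12\mathbb E\big[\mathsf Q_\theta\arg Z\big].$$

Take $\theta_1\le\theta_2$ with $K(\theta_1),K(\theta_2)\in[2,\kappa/9]$. The logarithm of the modulus of an analytic function is subharmonic, so (19) gives

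$$\mathbb E[\mathsf P_{\theta_2}\log|Z|]\le\log16,\qquad\mathbb E[\mathsf P_{\theta_1}\log|Z|]\ge\log(\varepsilon^2/4).$$

Direct computation gives $\partial_\tau\mathsf Q_\theta=\mathsf P_\theta^2\sin\omega$. The absolute value of this function is at most $\mathsf P_\theta$ and has mean $2/\pi$. Also, $|K^{\pm1/3}|\le2\operatorname{Re}K^{\pm1/3}$, so $\mathbb E[\mathsf P_\theta|K|^{\pm1/3}]\le2K(\theta)^{\pm1/3}$.

Apply $\phi\mapsto\phi^+(\theta_2)-\phi^+(\theta_1)$ to (20). By (3), the term $-\log M$ contributes at most $\tau_2-\tau_1$, and $\log W$ contributes at most zero. Using (21) for $\log Z$, we obtain

$$f(\tau_2)-f(\tau_1)\le a(\tau_2-\tau_1)+C+C\int_{\tau_1}^{\tau_2}\big(e^{-f/3}+(\mu e^f)^{1/3}\big)\,d\tau.\tag{22}$$

*Step 4 (Removing the Integral):* By (17), there is an interval $\mathcal I\subset[0,\log\frac{1+\rho}{1-\rho}]$ on which $e^f$ goes from $2$ to $\kappa/9$ and stays between these values. Choose $\tau_1\le\tau_2$ in $\mathcal I$ to maximize $f(\tau_2)-f(\tau_1)-(\tau_2-\tau_1)$. By maximality,

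$$f(\tau_1)+(\tau-\tau_1)\le f(\tau)\le f(\tau_2)-(\tau_2-\tau)\qquad\text{on }[\tau_1,\tau_2].$$

The integral in (22) is therefore at most $6$. Comparing with the endpoints of $\mathcal I$ gives $\log(\kappa/18)-|\mathcal I|\le(a-1)|\mathcal I|+C$, which is the required bound. $\blacksquare$

**Remark 4.3.** Since $1/a\to2/3$ as $\varepsilon\to0$, the optimal time-invariant exponent is discontinuous at $\varepsilon=0$. Theorem 4.1 also shows that a stable time-invariant method can have halving time $O(\sqrt\kappa)$ only if $\varepsilon=O(\kappa^{-1/4})$. $\square$

**Remark 4.4.** Smooth nonlinear feedback does not remove the instability. Suppose that $C^1$ periodic terms, vanishing with their derivatives at the origin, are added to (4) in each dimension. Keep the sequences $v_t,p_t,f_t$ from Step 2 of Lemma 3.3. For very negative $t_0$, the contraction principle in the norm $\sup_{t\le t_0}r^{-t}|\xi_t|$ gives a nonlinear response that differs from the linear one by $o(r^t)$. The strict inequalities of that step persist for $t\le t_0$. The same interpolation then makes the origin Lyapunov unstable. $\square$

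## V. Crossing the Barrier with Nested Restarts

We now show that timers achieve what bounded periods cannot. The construction nests the accelerated proximal scheme of [21], [22].

For $0<\nu<\ell$ and $s=\sqrt{\nu/\ell}$, one step of Nesterov's method with a field $g$ is

$$y=\frac{x+sz}{1+s},\qquad x^+=y-\frac{g(y)}\ell,\qquad z^+=(1-s)z+s\Big(y-\frac{g(y)}\nu\Big).\tag{23}$$

Let $\mathsf N(g,\ell,\nu,x)$ be the value of $x$ after $\bar\tau$ such steps, starting with zero momentum, that is, with $z=x$.

Fix an integer $m\ge1$ with $\kappa_0:=\kappa^{1/m}\ge2$, and put

$$\lambda_j=L\kappa_0^{-j},\qquad s=(2\kappa_0)^{-1/2},\qquad\bar\tau=\lceil(4/s)\log(80/s^2)\rceil.$$

Define $\mathsf R_1(g,x)=\mathsf N(g,2L,\lambda_1,x)$ and

$$\mathsf R_{j+1}(g,x)=\mathsf N\big(g_j,\lambda_j,\tfrac12\lambda_{j+1},x\big),\qquad g_j(y)=\lambda_j\big[y-\mathsf R_j\big(g+\lambda_j(\cdot-y),\,y\big)\big].$$

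The restarted method repeats the cycle $x^+=\mathsf R_m(\mathcal G,x)$. It consists of $m$ copies of (23), each with its own timer. When timer $j$ reaches $\bar\tau$, copy $j+1$ takes one step, and copy $j$ is reset to zero momentum at the new point $y$ of copy $j+1$. This is a linear method of order $2m$ and period $\bar\tau^m$, and each query uses the latest evaluation.

**Theorem 5.1.** If $\varepsilon\le12^{-m}s/40$, then the restarted method is UGES for every $\mathcal G\in\mathscr F_\varepsilon$. Each cycle multiplies $|x-x^\star|$ by at most $s/40$ and uses $\bar\tau^m\le\sqrt\kappa\,(C\log\kappa_0)^m$ evaluations, where $C$ is absolute. The halving time is at most $(m+1)\bar\tau^m$. $\square$

*Proof.* Let $\ell_j=L+\sum_{i=j}^{m-1}\lambda_i\le2L$. Suppose that $F$ is $\lambda_j$-strongly convex, with $\ell_j$-Lipschitz gradient and minimizer $x_F$. Suppose also that $|g-\nabla F|\le\varepsilon|\nabla F|+\Delta$ pointwise, for a constant $\Delta\ge0$. We claim that

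$$|\mathsf R_j(g,x)-x_F|\le\frac s{40}|x-x_F|+\frac{12^j\Delta}{\lambda_j}.\tag{24}$$

For $j=1$, this follows from Lemma A.2 and the choice of $\bar\tau$.

Now let $F$ satisfy the hypotheses at level $j+1$. Put $F_y=F+\frac{\lambda_j}2|\cdot-y|^2$, let $w$ be its minimizer, and let $\bar F(y)=F_y(w)$. The Moreau envelope $\bar F$ is $\frac12\lambda_{j+1}$-strongly convex and has minimizer $x_F$. Its gradient is $\lambda_j$-Lipschitz, and $\nabla\bar F(y)=\lambda_j(y-w)=\nabla F(w)$.

Monotonicity of $\nabla F$ gives $|\nabla F-\nabla F(w)|\le|\nabla F_y|$. Thus the inner call satisfies the hypotheses at level $j$ for $F_y$, with $\Delta+\varepsilon|\nabla\bar F(y)|$ in place of $\Delta$. By (24),

$$|g_j(y)-\nabla\bar F(y)|\le\Big(\frac s{40}+12^j\varepsilon\Big)|\nabla\bar F(y)|+12^j\Delta\le\frac s{20}|\nabla\bar F(y)|+12^j\Delta.$$

Lemma A.2 now gives (24) at level $j+1$.

Taking $j=m$, $F=J$, and $\Delta=0$ proves the contraction over a cycle. Within a cycle the state error grows by at most a fixed factor, since $|\mathcal G(x)|\le2L|x-x^\star|$. This proves UGES.

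For $\mathcal G(x)=\mu x$, every call has $\Delta=0$. By Lemma A.2, the points $y$ of each call stay within $2/s$ times its initial error of its minimizer. Also, $|w-x_F|$ and $|y-w|$ are at most $|y-x_F|$. By induction, every query in a cycle has error at most $(4/s)^m$ times the initial error of that cycle. After $m$ cycles all queries have error at most $10^{-m}$, which bounds the halving time. $\blacksquare$

**Corollary 5.2.** Let $\varepsilon=e^{-4\sqrt{\log\kappa}}$ and $\kappa\to\infty$. With $m=\lceil\sqrt{\log\kappa}\rceil$, the restarted method is UGES on $\mathscr F_\varepsilon$ and has halving time at most $\kappa^{1/2+o(1)}$. Every linear method that satisfies Assumption 3.1, has period $o(\sqrt{\log\kappa})$, and is Lyapunov stable for all Lipschitz fields in $\mathscr F_\varepsilon$ has halving time at least $\kappa^{2/3-o(1)}$, whatever its order. $\square$

*Proof.* We have $\kappa_0\le e^{\sqrt{\log\kappa}}$ and $\log12+\frac12<4$. So Theorem 5.1 applies for large $\kappa$, and $(m+1)(C\log\kappa_0)^m=\kappa^{o(1)}$. The second statement follows from Theorem 4.1, since $(\varepsilon/6)^P=\kappa^{-o(1)}$. $\blacksquare$

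**Remark 5.3.** Three timers already give a polynomial separation. For $\varepsilon=c\kappa^{-1/6}$ with $c$ small, their halving time is $O(\sqrt\kappa\log^3\kappa)$. Every stable time-invariant method satisfying Assumption 3.1 needs $\Omega(\kappa^{5/9})$. $\square$

## VI. Conclusions and Open Questions

The fragility that [3] found in Nesterov's ODE extends to a whole class of algorithms. Under arbitrarily small relative perturbations, linear methods of bounded period that satisfy Assumption 3.1 cannot be stable with halving time $o(\kappa^{2/3})$, however much memory they use. Nested restarts cross this barrier when the perturbation tends to zero slowly with $\kappa$.

Our results show that the period must grow with $\kappa$. They do not show that resets are the only way to use a long period. Two questions remain open: whether the exact exponent $1/a(\varepsilon)$ is the same for every fixed period, and what the shortest period is that allows the exponent $1/2$.

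## References

[1] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[2] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] D. E. Ochoa, M. Abdelgalil, and J. I. Poveda, "On the instability of Nesterov's ODE under non-conservative vector fields," arXiv:2501.13244.

[4] J. Paek, "Bessel function analysis of Nesterov's ODE in $N$-player quadratic games," arXiv:2602.16982.

[5] O. Beker, C. V. Hollot, and Y. Chait, "Plant with integrator: An example of reset control overcoming limitations of linear feedback," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[6] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[7] S. Cyrus, B. Hu, B. Van Scoy, and L. Lessard, "A robust accelerated optimization algorithm for strongly convex functions," *Amer. Control Conf.*, 2018.

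[8] A. Vasin, A. Tyurin, and A. Gasnikov, "Adaptive first-order methods with composite gradient error," arXiv:2610.24863.

[9] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, "LongTails: Automated research in optimization," arXiv:2611.13872.

[10] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643.

[11] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[12] J. Lee, E. K. Ryu, and C. Yun, "Nesterov acceleration with operator decomposition," arXiv:2604.11105.

[13] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[14] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," *ICML*, 2016.

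[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[16] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[18] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125.

[19] S. Z. Khong and L. Su, "On the necessity and sufficiency of the Zames–Falb multipliers for bounded operators," arXiv:2009.13571.

[20] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

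[21] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, 1992.

[22] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[23] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[24] A. d'Aspremont, D. Scieur, and A. Taylor, "Acceleration methods," *Found. Trends Optim.*, vol. 5, 2021.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** Fix $\varepsilon\in(0,1)$, and let $c>0$ be sufficiently small in terms of $\varepsilon$. Put $h=c/L$, $\sigma=(c^2/\kappa)^{1/a}$, and $r=1-\sigma$. Let $\beta(\zeta)=\sum_{j=0}^d\beta_j\zeta^j$ be a Taylor polynomial of $(1-r^3\zeta)^a$ of sufficiently high degree. Then the method

$$(1-\beta(1))\,x_k=-\sum_{j=1}^d\beta_j\big(x_{k-j}-h\,\mathcal G(x_{k-j})\big)\tag{25}$$

satisfies Assumption 3.1 and is UGES with rate $r$ for every $\mathcal G\in\mathscr F_\varepsilon$. $\square$

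*Proof.* The state consists of the last $d$ values of $x-h\mathcal G(x)$. Constant sequences are equilibria when $\mathcal G=0$, and $\beta_1\ne0$, so Assumption 3.1(ii) holds. Take $x^\star=0$. Constants $C$ depend only on $\varepsilon$.

*Step 1 (A Valid Inequality):* Let $b=1-r^2\zeta$ and $M(\zeta)=b\,(1-r^2/\zeta)^{a-1}$. Write $(1-z)^{a-1}=1-\sum_{k\ge1}c_kz^k$, where the $c_k$ are positive and decreasing. It follows that the nonconstant coefficients of $M$ are nonpositive. Since also $M(r^{\pm1})>0$, the matrix with symbol $M$, as in Step 2 of Theorem 4.2, is dominant.

Let $\phi$ be convex with minimum $\phi(0)=0$, and let $p_t\in\partial\phi(y_t)$ with $p,y\in\ell_r^2$. Convexity and dominance give

$$\langle p,My\rangle\ge\sum_{t\ne s}m_{ts}\big(\phi(y_t)-\phi(y_s)\big)+\sum_tM_{t\bullet}\,\phi(y_t)=\sum_tM_{\bullet t}\,\phi(y_t)\ge0,$$

where $M_{t\bullet}$ and $M_{\bullet t}$ are the row and column sums.

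For $u=\nabla J(x)$, this applies to $(y,p)=(x,u-\mu x)$. It also applies to $(x-u/L,u)$, because $J$ is a Moreau envelope. Average the two inequalities and use $|e_t|\le\varepsilon|u_t|$. For the transforms $\sum_tr^{-t}x_t\zeta^t$, and likewise those of $u$ and $e$, the form

$$\mathcal Q=\operatorname{Re}(\bar uMx)-\tfrac12(\operatorname{Re}M)\,S+\frac h{2\varepsilon}\big(\varepsilon^2|u|^2-|e|^2\big),\qquad S:=\mu|x|^2+\frac{|u|^2}L,$$

summed over coordinates, then has nonnegative mean on the circle.

*Step 2 (Negativity along the Dynamics):* First consider the untruncated series. With $g=u+e$ and $q=(1-r^3)^a$, equation (25) reads

$$b^ax=-hg+hb^ag+qx.\tag{26}$$

Put $m=|M|=|b|^a\in[\sigma^a,3]$. Then $q\le6\sigma^a\le6\min\{m,ch\mu\}$. Since $|\arg b|<\pi/2$, we have

$$\operatorname{Re}M\ge c_0m,\qquad\operatorname{Re}(M/b^a)\ge\cos((a-1)\pi)=\varepsilon,$$

where $c_0=\cos((2-a)\pi/2)>0$. With $\Delta=|e|-\varepsilon|u|$, substituting (26) gives

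$$\mathcal Q\le-\frac h{2\varepsilon}\Delta^2-\frac{c_0}2mS+hm|u||g|+q|u||x|.$$

We have $|g|\le2|u|+|\Delta|$ and $(1-\varepsilon)|u|\le|g|+|\Delta|$. Also, (26) gives $h|g|\le7m|x|+hm|g|$. Hence $|u|\le C(m|x|/h+m|u|+|\Delta|)$.

By Young's inequality and the bounds on $q$, each of $hm|u||g|$ and $q|u||x|$ is at most $h\Delta^2/8+CcmS$. For small $c$, therefore,

$$\mathcal Q\le-\tfrac h4\Delta^2-\tfrac{c_0}4mS.$$

So $\mathcal Q$ is negative definite on the subspace (26), at every point of the circle. By compactness,

$$\mathcal Q\le-c'(|x|^2+|u|^2+|e|^2)+C'|\mathcal R|^2,\tag{27}$$

where $\mathcal R$ is the residual of (26) and $c',C'>0$ depend on $\varepsilon,\mu,L$. The Taylor series converges uniformly on $|\zeta|\le1/r$. Hence (27) persists, with other constants, for large $d$.

*Step 3 (Continuation):* We use the homotopy argument of [23]. Along a given solution, write $R(x_k)=E_k\nabla J(x_k)$ with $\|E_k\|\le\varepsilon$. For $\theta\in[0,1]$, let $J_\theta=\theta J+(1-\theta)\frac\mu2|\cdot|^2$. Let $\mathcal R_\theta$ be the residual map of (25) on sequences that vanish at negative times, with the field $(I+\theta E_k)\nabla J_\theta$ at step $k$. It is a causal bijection with causal inverse. Steps 1 and 2 give

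$$\|x\|_{\ell_r^2}\le C''\|\mathcal R_\theta x\|_{\ell^2_r}\qquad\text{for }x\in\ell_r^2,\tag{28}$$

uniformly in $\theta$.

The map $\mathcal R_0$ is multiplication by $(1-h\mu)\beta(\zeta)+h\mu-\beta(1)$. This has no zero in $|\zeta|\le1/r$, since there $|\arg\beta|<\pi$, and $\beta(1)<h\mu<1$. So Assumption 3.1(i) holds, and $\mathcal R_0^{-1}$ preserves $\ell^2_r$.

Whenever $\mathcal R_\theta^{-1}$ preserves $\ell_r^2$, causality gives (28) on every finite interval $[0,k]$. On these intervals, $\|\mathcal R_\theta x-\mathcal R_{\theta'}x\|$ is at most a fixed multiple of $|\theta-\theta'|\,\|x\|$. Hence $\mathcal R_{\theta'}^{-1}$ preserves $\ell_r^2$ for all $\theta'$ within a fixed distance of $\theta$, and finitely many steps reach $\theta=1$.

For the given solution, $\mathcal R_1x$ is supported on the first $d$ steps and is bounded by a multiple of $|\xi_0|$. Thus (28) proves UGES with rate $r$. $\blacksquare$

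**Lemma A.2.** Let $F$ be $\nu$-strongly convex, with $\ell$-Lipschitz gradient and minimizer $x_F$. Let $s=\sqrt{\nu/\ell}$, and suppose that $|g-\nabla F|\le\frac s{20}|\nabla F|+\Delta$ pointwise. Then (23), started at $z_0=x_0$, satisfies

$$\max\{|x_k-x_F|,|z_k-x_F|\}\le\frac2s\,e^{-ks/4}\,|x_0-x_F|+\frac{6\Delta}\nu.\qquad\square$$

*Proof.* Let $V=F(x)-F(x_F)+\frac\nu2|z-x_F|^2$. With exact gradients, (23) gives $V^+\le(1-s)V$ [24, Ch. 4].

The function $\sqrt{F-F(x_F)}$ is $\sqrt{\ell/2}$-Lipschitz. Hence an error $e$ in the gradient changes $\sqrt{V^+}$ by at most $|e|/\sqrt\ell$. Moreover,

$$|\nabla F(y)|\le|\nabla F(x)|+\ell s|z-x|\le5\sqrt{\ell V}.$$

Therefore $\sqrt{V^+}\le(1-s/4)\sqrt V+\Delta/\sqrt\ell$. The result follows by iterating, since $V_0\le\ell|x_0-x_F|^2$ and both $|x-x_F|^2$ and $|z-x_F|^2$ are at most $2V/\nu$. $\blacksquare$
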